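# The fastest smoothing rate compatible with directional regularity in Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kassi and Wang (2024) accelerate the smoothing of random surfaces by adapting to their directional regularity, defined through an expansion of the mean squared increments with relative remainder $O(\Delta^\zeta)$. We determine how far acceleration can go for an individual process. Consider a Gaussian process with regularities $H_1<H_2$ and constant Hölder coefficients along two orthogonal directions, observed with Gaussian noise at $M$ independent uniform or jittered points. Whatever the number of replicates, the integrated mean squared error is at least of order $M^{-s/(1+s)}$, where $s=2H_1+H_1(1+4H_1)/\zeta$. We construct a stationary process whose posterior mean attains this order. We also find the best exponent when the variogram approximates a prescribed self-similar one with polynomially decaying spectral masses, with bounds matching up to at most a logarithm. At the design points, the rate is attained from $64M$ replicates if the noise variance is known. On a regular grid, if $s>1$, the posterior mean attains it away from the boundary for a set of grid sizes of density one.

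**Keywords:** anisotropy; discrepancy; eigenvalue decay; lower bounds; multivariate functional data.

## 1. Introduction

Functional observations are recorded with error at finitely many points, so their analysis usually starts with a reconstruction step. Replicates allow one to learn the local behaviour of the underlying process and to tune the smoother accordingly. We ask what this local behaviour implies about the smallest achievable error.

Let $X$ be a process on $\mathcal T=[0,1]^2$, and let $(u_1,u_2)$ be an orthonormal basis. Kassi and Wang (2024) study processes satisfying

$$
\mathbb E\big[\{X(t+\tfrac\Delta2u_i)-X(t-\tfrac\Delta2u_i)\}^2\big]=L_i(t)\Delta^{2H_i}+O(\Delta^{2H_i+\zeta}),\qquad i=1,2. \tag{1}
$$

For a kernel smoother rotated to this basis, and subject to a condition on the bandwidths, they obtain a mean squared error of order $M^{-2\omega/(1+2\omega)}$, where $1/\omega=1/H_1+1/H_2$. This guarantee covers the least favourable process. It leaves open how much better one can do for a given process, whose law the replicates reveal.

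The answer depends on the remainder exponent $\zeta$. Informally, suppose that the leading term of the variogram is that of a self-similar field of order $H$, whose principal components beyond the $p$-th have total variance $p^{-s_0}$. In a window of size $r$, these components have variance $r^{2H}p^{-s_0}$. We show that $O(p)$ sinusoids can imitate their variogram with an error of only $r^{2H}p^{-s_0-1/2}$. The remainder hides this error as soon as $p^{-s_0-1/2}\le r^\zeta$. Eliminating $r$ gives a variance $p^{-s}$ and a risk $M^{-s/(1+s)}$, where

$$
s=s_0+\frac{H(1+2s_0)}{\zeta}. \tag{2}
$$

The table gives the exponent of $1/M$ in the risk when $\zeta=1$. Its first two rows use the regularities $H_1=0.5$ and $H_2=0.8$ from the simulations of Kassi and Wang.

| Prescribed local behaviour | Kernel smoothing guarantee | Best possible |
|---|---|---|
| Expansion (1), with constant $L_i>0$ | $8/21$ | $5/7$ |
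| Operator scaling variogram (Example 2) | $8/21$ | $45/71$ |
| Variogram $\lvert x\rvert+O(\lvert x\rvert^2)$ | $1/3$ | $3/5$ |

Under (1), the best rate depends on neither $H_2$ nor the angle of the basis. The last row shows that a large gain is possible even when the leading term is rotation invariant.

Our contributions are (i) a lower bound valid for every Gaussian process with the prescribed expansion (Section 3); (ii) stationary processes showing that (2) is sharp for every $\zeta>0$ (Section 4); (iii) risk bounds for these processes under several designs, including a data-driven smoother (Section 5). Section 2 gives the setting, and Section 6 discusses what remains open.

### 1.1. Related work

The local regularity approach to smoothing is developed by Golovkine, Klutchnikoff and Patilea (2022) for curves, and by Kassi, Klutchnikoff and Patilea (2025) for surfaces. The first paper notes that common processes of regularity $H$ have eigenvalues of order $k^{-1-2H}$. Theorems 3.1 and 4.3 determine how much of this link follows from the expansion alone. Optimality in structural adaptation is usually understood in the worst case; see Serdyukova (2026) for recent lower bounds with an unknown orientation.

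The closest lower bounds for individual processes require more structure. Widom (1963) imposes conditions on a spectral density. The Sacks–Ylvisaker conditions constrain derivatives of the covariance; see Ritter, Wasilkowski and Woźniakowski (1995) and Ritter (2000). Results of this type give the exponent $s_0$. We know of no earlier sharp bound based only on a variogram expansion. Kahane (1981) and Talagrand (1992) study the related problem of approximating $|x|^{2H}$ on the line by the variogram of a finite-rank process, with a fixed relative error.

Several tools are borrowed. The eigenvalue count in Section 3 is a version of the rank bound for perturbed identity matrices (Alon, 2009). Reducing the support of a measure by partial colouring, while preserving local moments, comes from the approximation of zonoids (Matoušek, 1996; Siegel, 2023). We use the colouring theorem of Lovett and Meka (2015), which refines that of Spencer (1985).

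## 2. Directional regularity with a remainder

### 2.1. Data setting and definition

A new realization of $X$ is observed through

$$
Y_m=X(t_m)+\varepsilon_m,\qquad 1\le m\le M,
$$

where $M\ge2$ and the errors are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $X$, with $\sigma>0$ fixed. The design $\mathcal D=(t_1,\dots,t_M)$ is deterministic, or random and independent of the process and the errors.

A random design is *balanced* if the laws of its points average to Lebesgue measure on $\mathcal T$. Examples are i.i.d. uniform points, the jittered grid (one independent uniform point in each grid cell), and the uniformly shifted regular grid. The first two have independent points.

For Gaussian $X$, let $v_{\mathcal D}(t)$ be the conditional variance of $X(t)$ given the design and the observations. Set

$$
\mathcal R_2=\mathbb E\int_{\mathcal T}v_{\mathcal D}(t)\,dt,\qquad
\mathcal R_0=\mathbb E\,\frac1M\sum_{m}v_{\mathcal D}(t_m),\qquad
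\mathcal R_\infty=\mathbb E\sup_{t\in\mathcal T}v_{\mathcal D}(t).
$$

These are the risks of the posterior mean. They bound from below the corresponding risks of every estimator, even one using an independent learning set of any size. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the process and on $\sigma$, but not on $M$, the design or the running indices.

To treat one direction and the whole plane together, let $V$ be $\mathbb Ru_1$ or $\mathbb R^2$. Write $d=\dim V$ and use coordinates along $(u_1,u_2)$.

- If $d=1$, put $\kappa=\bar d=1$, $\delta_rx=rx$ and $\|x\|=|x|$.
- If $d=2$, fix $\kappa\in(0,1]$ and put $\bar d=1+\kappa$, $\delta_rx=(rx_1,r^\kappa x_2)$ and $\|x\|=|x_1|+|x_2|^{1/\kappa}$.

In both cases $\|\delta_rx\|=r\|x\|$. The Euclidean norm is $|\cdot|$, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

**Definition 2.1.** A *model variogram* of order $H\in(0,1)$ is a function

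$$
\gamma(x)=\int(1-\cos\xi\cdot x)\,\mu(d\xi),\qquad x\in V,
$$

where $\mu$ is a nonzero symmetric measure on $V\setminus\{0\}$ that integrates $\min(1,|\xi|^2)$ and satisfies $\mu(\delta_rA)=r^{-2H}\mu(A)$ for all $r>0$ and Borel sets $A$.

Thus $\gamma(\delta_rx)=r^{2H}\gamma(x)$. The sets $Q_z=z+[-\frac12,\frac12)^d$, $z\in\mathbb Z^d$, are called *cells*. Let $w_1\ge w_2\ge\cdots$ be the masses $\mu(Q_z)$, $z\ne0$, in decreasing order. We use the following assumptions, with $\zeta>0$.

**(H1)** For some $s_0>0$, $w_k\asymp k^{-1-s_0}$.

**(H2)** The process $X$ is mean square continuous on $\mathcal T$. There are an open disc $U\subset\mathcal T$ and a function $L:U\to(0,\infty)$ such that, for each $t\in U$,

$$
\mathbb E\big[\{X(t+x/2)-X(t-x/2)\}^2\big]=L(t)\gamma(x)+O(\|x\|^{2H+\zeta})\quad\text{as }x\to0\text{ in }V.
$$

**(H3)** Either $L$ is constant, or $\zeta/\kappa\le2$ and $L$ is Hölder continuous of order $\zeta/\kappa$. An order in $(1,2]$ means that $\nabla L$ is Hölder continuous of order $\zeta/\kappa-1$.

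No uniformity in $t$ is required in (H2). Throughout, $s$ is given by (2).

### 2.2. Examples

**Example 1 (One direction).** Let $d=1$ and $\gamma(x)=|x|^{2H}$. Then $\mu$ has density $c|\xi|^{-1-2H}$, so $s_0=2H$. Assumption (H2) is (1) along $u_1$ alone. If $L_1$ is positive and continuously differentiable, (H3) holds locally for every $\zeta\le1$.

**Example 2 (Operator scaling fields).** Let $d=2$, $H=H_1\le H_2<1$ and $\kappa=H_1/H_2$. Suppose that $\mu$ has a density comparable to $\|\xi\|^{-2H-\bar d}$, as in Biermé, Meerschaert and Scheffler (2007). The regularities along $u_1$ and $u_2$ are $H_1$ and $H_2$. The number of cells with $\|z\|\le R$ is of order $R^{\bar d}$, and $\mu(Q_z)\asymp\|z\|^{-2H-\bar d}$. Hence $s_0=2H/\bar d=2\omega$. The isotropic variogram $|x|^{2H}$ is a special case, with $s_0=H$.

**Example 3 (Fractal angular profiles).** Let $d=2$, $\kappa=1$ and $\mu=\rho^{-1-2H}d\rho\otimes\mathfrak m$ in polar coordinates. Unless $\mathfrak m$ is carried by one line, every direction has regularity $H$. Suppose that arcs of length $r\le1$ centred on the support of $\mathfrak m$ have mass of order $r^D$, with $0\le D\le1$.

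In the shell $R\le|z|<2R$, at most $CR^{1+D}$ cells have positive mass. Each has mass $O(R^{-1-D-2H})$, and their total mass is of order $R^{-2H}$. Hence $s_0=2H/(1+D)$.

## 3. Lower bounds

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $X$ on $L^2(\mathcal T)$, and let $\tau_K=\sum_{k>K}\lambda_k$.

**Theorem 3.1.** *Under (H1)–(H3), $\tau_K\gtrsim(K+1)^{-s}$ for all $K\ge0$. If $X$ is also Gaussian, then:*

1. *$\mathcal R_\infty\gtrsim M^{-s/(1+s)}$ for every design;*
2. *$\mathcal R_2\gtrsim M^{-s/(1+s)}$ for every balanced design;*
3. *$\mathcal R_0\gtrsim M^{-s/(1+s)}$ for every balanced design with independent points.*

### 3.1. Eigenvalues

Let $B$ be the Euclidean unit ball of $V$.

**Lemma 3.2.** *Under (H1), for each $n\ge1$, there is an $n$-dimensional complex subspace of $L^2(B)$ on which*

$$
\int|\hat h|^2d\mu\gtrsim n^{-1-s_0}\|h\|_{L^2}^2.
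$$

*Proof.* Fix a smooth probability density $\phi$ supported in $B$. On $Q_0$ we have $|\hat\phi|\ge\cos(1/\sqrt2)>1/2$. Choose an integer $R$ such that

$$
\sum_{z\in R\mathbb Z^d\setminus\{0\}}\ \sup_{Q_z}|\hat\phi|\le\frac14 .
$$

Among the $R^dn$ heaviest cells other than $Q_0$, there are $n$ whose centres $z_1,\dots,z_n$ are congruent modulo $R$. For $c\in\mathbb C^n$, put $h(y)=\phi(y)\sum_lc_le^{iz_l\cdot y}$.

For any points $\xi_j\in Q_{z_j}$, the matrix $(\hat\phi(\xi_j-z_l))_{j,l}$ has diagonal entries of modulus at least $1/2$. Its off-diagonal absolute row and column sums are at most $1/4$. By Schur's test, $\sum_j|\hat h(\xi_j)|^2\ge|c|^2/16$.

Average each $\xi_j$ with respect to $\mu$ normalized on $Q_{z_j}$. This gives $\int|\hat h|^2d\mu\ge w_{R^dn}|c|^2/16$. Finally, $\|h\|_{L^2}^2\lesssim|c|^2$ by Parseval's identity on $[-\pi,\pi]^d$. ∎

*Proof of the eigenvalue bound in Theorem 3.1.* We first make (H2) uniform. In a closed disc inside $U$, consider the set of $t$ for which the remainder has modulus at most $j\|x\|^{2H+\zeta}$ whenever $|x|\le1/j$. For large integers $j$, these sets are closed, and together they cover the disc. By Baire's theorem, one of them has an interior point.

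Put $\ell=\sqrt L$. By (H3), $\ell(t+x/2)\ell(t-x/2)=L(t)+O(\|x\|^\zeta)$ locally uniformly, since any first-order terms cancel. Hence there is a disc $W$ such that

$$
\Big|\mathbb E\big[\{X(t)-X(t')\}^2\big]-\ell(t)\ell(t')\gamma(t-t')\Big|\lesssim\|t-t'\|^{2H+\zeta} \tag{3}
$$

for all $t,t'\in W$ with $t-t'\in V$. We may assume that $\ell$ is bounded away from zero on $W$.

Let $S$ be the span of the constant random variable and the first $K$ principal component scores. With distances measured in mean square,

$$
\tau_K=\int_{\mathcal T}\operatorname{dist}^2(X(t),S)\,dt .
$$

Set $n=4(K+3)$ and $r=c_0n^{-(1+2s_0)/(2\zeta)}$, with $c_0>0$ small. Fix $t$ in a smaller disc $W'$ concentric with $W$, and write $Z(y)=X(t+\delta_ry)$ for $y\in B$.

Consider the functions $f(y)=h(y)/\ell(t+\delta_ry)$, where $h$ belongs to the space of Lemma 3.2 and $\int f=\int h=0$. They form a space of dimension at least $n-2$. By (3),

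$$
\begin{aligned}
\mathbb E\Big|\int_BfZ\Big|^2
&=-\frac12\iint f(y)\overline{f(y')}\,\mathbb E\big[\{Z(y)-Z(y')\}^2\big]\,dy\,dy'\\
&=\frac{r^{2H}}2\int|\hat h|^2d\mu+\langle\mathcal Ef,f\rangle ,
\end{aligned}
$$

where $\mathcal E$ is self-adjoint with Hilbert–Schmidt norm $O(r^{2H+\zeta})$. The first term is at least $2\beta\|f\|_{L^2}^2$, where $\beta=c_1r^{2H}n^{-1-s_0}$ and $c_1>0$ does not depend on $c_0$.

The number of eigenvalues of $\mathcal E$ with modulus above $\beta$ is at most

$$
\|\mathcal E\|_{\rm HS}^2/\beta^2\le Cr^{2\zeta}n^{2+2s_0}=Cc_0^{2\zeta}n\le n/4,
$$

provided $c_0$ is small enough. Require $f$ to be orthogonal to the corresponding eigenfunctions, and require $\int fZ$ to be orthogonal to $S$. The remaining space has dimension at least $n-2-n/4-(K+1)=n/2$. On it, $\mathbb E|\int fZ|^2\ge\beta\|f\|_{L^2}^2$.

For such $f$, the variable $\int fZ$ is unchanged if we subtract from each $Z(y)$ its projection on $S$. Bessel's inequality, applied to an orthonormal basis of the remaining space, gives

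$$
\int_B\operatorname{dist}^2\big(X(t+\delta_ry),S\big)\,dy\ge\frac{\beta n}2\asymp r^{2H}n^{-s_0}\asymp n^{-s}.
$$

The integral of the left side over $t\in W'$ is at most $|B|\tau_K$. ∎

### 3.2. Smoothing risk

*Proof of the risk bounds in Theorem 3.1.* Regard $F(t)=X(t)-\mathbb EX(t)$ as a vector in the Gaussian Hilbert space of $X$. Put $A=\sigma^{-2}\sum_mF(t_m)\otimes F(t_m)$. Gaussian conditioning gives

$$
v_{\mathcal D}(t)=\langle F(t),(I+A)^{-1}F(t)\rangle .
$$

(1) Fix the design, and let $K$ be the number of eigenvalues of $A$ above $1$. Then

$$
\frac1M\sum_mv_{\mathcal D}(t_m)=\frac{\sigma^2}M\operatorname{tr}\{A(I+A)^{-1}\}\ge\frac{\sigma^2K}{2M}.
$$

Moreover, $(I+A)^{-1}$ dominates half the projection on a subspace of codimension $K$. By optimality of principal components, $\int v_{\mathcal D}\ge\tau_K/2$. The claim follows from

$$
\inf_{K\ge0}\{K/M+(K+1)^{-s}\}\asymp M^{-s/(1+s)}. \tag{4}
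$$

(2) We have $v_{\mathcal D}(t)=\sup_h\{2\langle F(t),h\rangle-\langle h,(I+A)h\rangle\}$, which is convex in $A$. For a balanced design, $\mathbb EA=M\sigma^{-2}\int F(t)\otimes F(t)\,dt$. Jensen's inequality yields a bound of the type obtained by Opper and Vivarelli (1999):

$$
\mathcal R_2\ge\sum_k\frac{\lambda_k}{1+M\lambda_k/\sigma^2}\ge\frac12\Big(\frac{\sigma^2K}M+\tau_K\Big),\qquad K=\#\{k:\lambda_k>\sigma^2/M\}.
$$

Now apply (4).

(3) Let $v_{-m}$ be the conditional variance with the $m$-th observation removed. Then $v_{\mathcal D}(t_m)=\sigma^2v_{-m}(t_m)/\{\sigma^2+v_{-m}(t_m)\}$. Hence

$$
v_{\mathcal D}\le v_{-m},\qquad v_{-m}(t_m)\le\big(1+\sigma^{-2}\sup_t\operatorname{Var}X(t)\big)\,v_{\mathcal D}(t_m). \tag{5}
$$

If the points are independent with laws $P_m$, then $v_{-m}$ is independent of $t_m$. For a balanced design, it follows that

$$
\mathcal R_2=\frac1M\sum_m\mathbb E\int v_{\mathcal D}\,dP_m\le\frac1M\sum_m\mathbb E\,v_{-m}(t_m)\lesssim\mathcal R_0. \tag{6}
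$$

Part 2 completes the proof. ∎

**Remark 1.** Without Gaussianity, the same formula for $v_{\mathcal D}$ gives the error of the best affine predictor. The bounds then apply to linear smoothers, including kernel smoothers whose rotation and bandwidths come from a learning set.

## 4. Extremal processes

### 4.1. Sparsifying a spectral measure

We use two published results.

**(R)** (Richter, 1957.) Given a finite measure on a measurable set and finitely many integrable functions, there is a finitely supported nonnegative measure on that set with the same integrals of these functions.

**(LM)** (Lovett and Meka, 2015.) Let $v_1,\dots,v_J\in\mathbb R^n$ and $c_1,\dots,c_J\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. There is $x\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that $|\langle x,v_j\rangle|\le c_j|v_j|$ for all $j$.

The published form of (LM) has coordinates within an arbitrarily small distance of $\pm1$. The form above follows by compactness.

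**Lemma 4.1.** *Fix $H\in(0,1)$ and an integer $q\ge2$. Let $p,\Lambda_1,\dots,\Lambda_d$ be positive integers. Let $P$ be a measure of mass $E<\infty$, carried by at most $p$ cells $Q_z$ with $|z_i|\le\Lambda_i$. Put $b=\{\log(e+\Lambda_1\cdots\Lambda_d/p)\}^{1/2}$. There is a measure $\nu$ of mass $E$ on the same cells, consisting of at most $Cp$ atoms, such that*

$$
\Big|\int e^{i\xi\cdot y}\,(\nu-P)(d\xi)\Big|\le C\,\frac{bE}{\sqrt p}\min(|y|^q,|y|^H),\qquad y\in\mathbb R^d .
$$

*The constant $C$ depends only on $q$ and $H$.*

*Proof.* Let $z(\xi)$ be the centre of the cell containing $\xi$. We separate the oscillations between cells from those within cells by setting

$$
f_{y,y'}(\xi)=\exp\big[iz(\xi)\cdot y+i\{\xi-z(\xi)\}\cdot y'\big].
$$

Let $\mathcal Y=\prod_i\{2\pi l/(14\Lambda_i):0\le l<14\Lambda_i\}$, and put $c_k=c_*b(1+|k|)^H$ for $k\in\mathbb Z^d$. Since $c_k^2\ge c_*^2\{b^2+(1+|k|)^{2H}\}/2$, a sufficiently large constant $c_*$ ensures that

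$$
2\,\#\mathcal Y\sum_ke^{-c_k^2/16}\le p. \tag{7}
$$

By *local moments* we mean the integrals of $\mathbf 1_{Q_z}(\xi)(\xi-z)^\alpha$ for the given cells and the multi-indices with $|\alpha|<q$. There are at most $q^2p$ of them, and they determine the total mass.

*Step 1: a finite support.* By (R), we may replace $P$ by a finitely supported measure with the same local moments and the same integrals of $f_{y,k}$ for $y\in\mathcal Y$ and $c_k\le\sqrt p$. For the other $k$, these integrals change by at most $2E\le2c_kE/\sqrt p$.

*Step 2: removing atoms.* Suppose that the current measure has $n>32(q^2+1)p$ atoms. Consider the $n'\ge n/2$ atoms $\xi_l$ whose weights satisfy $a_l\le2E/n$. Apply (LM) to the vectors $(a_lf(\xi_l))_l$. Use threshold $0$ when $f$ defines a local moment. Use threshold $c_k$ when $f$ is the real or imaginary part of $f_{y,k}$, $y\in\mathcal Y$; these vectors have norm at most $2E/\sqrt n$.

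Constraints with $c_k\ge\sqrt n$ hold automatically, so only finitely many are imposed. By (7), the sum in (LM) is at most $(q^2+1)p\le n'/16$.

Changing $x$ to $-x$ if necessary, at least $n/8$ coordinates equal $-1$. Replace $a_l$ by $a_l(1+x_l)$. The new measure is nonnegative, has at most $7n/8$ atoms, and has the same local moments. Each integral of $f_{y,k}$ changes by at most $4c_kE/\sqrt n$.

Repeat until at most $32(q^2+1)p$ atoms remain, and call the result $\nu$. The errors are bounded by a geometric series. Writing $G(y,y')=\int f_{y,y'}\,d(\nu-P)$, we obtain

$$
|G(y,k)|\le CbEp^{-1/2}(1+|k|)^H,\qquad y\in\mathcal Y,\ k\in\mathbb Z^d. \tag{8}
$$

*Step 3: interpolation.* The function $G(\cdot,k)$ is a trigonometric polynomial of degree at most $\Lambda_i$ in $y_i$. By Bernstein's inequality, its value at any point differs from its value at the nearest point of $\mathcal Y+2\pi\mathbb Z^d$ by at most $(d\pi/14)\sup|G(\cdot,k)|$. Since $d\pi/14<1/2$, (8) extends to all $y$, with $C$ doubled.

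Choose a Schwartz function $\varphi$ such that $\hat\varphi$ equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-\pi,\pi)^d$. Poisson summation gives $e^{i\xi\cdot y'}=\sum_ke^{i\xi\cdot k}\varphi(y'-k)$ for $\xi\in Q_0$. Therefore

$$
G(y,y')=\sum_kG(y,k)\varphi(y'-k).
$$

It follows that $G$ and its $y'$-derivatives of order at most $q$ are bounded by $CbEp^{-1/2}(1+|y'|)^H$. Those of order below $q$ vanish at $y'=0$, because the local moments agree. Taylor's formula gives

$$
|G(y,y')|\le CbEp^{-1/2}\min(|y'|^q,|y'|^H).
$$

Take $y'=y$. ∎

### 4.2. Construction

**Definition 4.2.** A process is *$(s,\vartheta)$-sparse* if

$$
X(t)=\sum_{k\ge1}\sqrt{a_k/2}\,\{g_k\cos(\xi_k\cdot t)+g_k'\sin(\xi_k\cdot t)\}, \tag{9}
$$

where the $g_k,g_k'$ are i.i.d. standard normal, the deterministic frequencies $\xi_k$ grow at most polynomially in $k$, and the weights $a_k\ge0$ satisfy

$$
\sum_{k>K}a_k\lesssim K^{-s}(\log K)^\vartheta,\qquad K\ge2.
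$$

Such a process is centred, stationary and Gaussian. Its variogram is $\sum_ka_k(1-\cos\xi_k\cdot x)$.

**Theorem 4.3.** *Let $\gamma$ satisfy (H1), and let $\zeta>0$. Put $\vartheta=0$ if $s_0=2H/\bar d$, as in Examples 1 and 2, and $\vartheta=H/\zeta$ otherwise. There is an $(s,\vartheta)$-sparse process on $V$ such that*

$$
\Big|\mathbb E\big[\{X(t+x)-X(t)\}^2\big]-\gamma(x)\Big|\lesssim\|x\|^{2H+\zeta},\qquad |x|\le2. \tag{10}
$$

*Proof.* Put $\iota=\vartheta\zeta/H\in\{0,1\}$, and fix an integer $q\ge2$ with $\kappa q>2H+\zeta$. For $j\ge0$, define

$$
p_j=\Big\lceil\big\{2^{j\zeta}(1+j)^{\iota/2}\big\}^{2/(1+2s_0)}\Big\rceil,\qquad R_j=p_j^{s_0/(2H)},\qquad E_j=2^{-2Hj}p_j^{-s_0}.
$$

Set $\Lambda_{j,1}=\lceil R_j\rceil$ and, if $d=2$, $\Lambda_{j,2}=\lceil R_j^\kappa\rceil$.

*Step 1: layers.* Among the $p_j$ heaviest cells other than $Q_0$, keep those with $|z_i|\le\Lambda_{j,i}$ for all $i$. Let $B_j$ be their union with $Q_0$. By (H1) and homogeneity,

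$$
\mu(B_j^c)\le\sum_{k>p_j}w_k+R_j^{-2H}\mu(Q_0^c)\lesssim p_j^{-s_0}.
$$

The sets $\Omega_j=\delta_{2^j}B_j$ cover $V$ and satisfy $\mu(\Omega_j^c)\lesssim E_j$. Let $\mu_j$ be the restriction of $\mu$ to $\Omega_j\setminus\bigcup_{l<j}\Omega_l$. Then $\mu=\sum_j\mu_j$. For $j\ge1$, the mass of $\mu_j$ is $O(E_{j-1})=O(E_j)$.

*Step 2: the layers $j\ge1$.* Apply Lemma 4.1 to the image of $\mu_j$ under $\delta_{2^{-j}}$, which is carried by at most $p_j+1$ cells. Map the result back to a measure $\nu_j$ on $\Omega_j$.

Since $\prod_i\Lambda_{j,i}\asymp p_j^{s_0\bar d/(2H)}$, the factor $b$ is $O((1+j)^{\iota/2})$. The choice of $p_j$ then gives $bE_jp_j^{-1/2}\lesssim2^{-j(2H+\zeta)}$. Take $y=\delta_{2^j}x$ in the lemma, and note that $|y|\le2\max(\|y\|,\|y\|^\kappa)$. As $\nu_j$ and $\mu_j$ have equal mass,

$$
\Big|\int(1-\cos\xi\cdot x)\,d(\nu_j-\mu_j)\Big|\lesssim2^{-j(2H+\zeta)}\min\big\{(2^j\|x\|)^{\kappa q},(2^j\|x\|)^H\big\}.
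$$

Because $H<2H+\zeta<\kappa q$, the sum over $j\ge1$ is $O(\|x\|^{2H+\zeta})$.

*Step 3: the layer $j=0$.* The measure $|\xi|^2\mu_0(d\xi)$ is finite and carried by a bounded subset of $V\setminus\{0\}$. Apply (R) to the functions $\xi^\alpha/|\xi|^2$, $2\le|\alpha|\le q$, and divide the resulting weights by $|\xi|^2$. This gives a finitely supported measure $\nu_0$ with the same moments of orders $2,\dots,q$ as $\mu_0$. By Taylor's formula, their variograms differ by $O(|x|^q)=O(\|x\|^{2H+\zeta})$ for $|x|\le2$.

*Step 4: sparsity.* List the atoms and weights of $\nu_0,\nu_1,\dots$ in this order, and define $X$ by (9). Steps 2 and 3 prove (10).

Add atoms of weight zero so that layer $j$ has exactly $C'p_j$ indices, for a fixed integer $C'$. An index $k$ in layer $j$ then satisfies $k\asymp p_j$. Thus $|\xi_k|\lesssim2^jR_j$ grows at most polynomially in $k$. The total weight of the layers from $j$ onwards is

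$$
O(E_j)=O\big(p_j^{-s_0-H(1+2s_0)/\zeta}(1+j)^{\iota H/\zeta}\big)=O\big(p_j^{-s}(1+j)^\vartheta\big),
$$

as required. ∎

By (10) and Kolmogorov's criterion, $X$ has a continuous version. In any direction where $\gamma$ is positive and the regularity is below one, its difference quotients have variance tending to infinity. It is therefore almost surely non-differentiable at each fixed point.

## 5. Applications

### 5.1. Smoothing sparse processes

**Proposition 5.1.** *Let $X$ be $(s,\vartheta)$-sparse on $\mathbb R^2$, and put $\psi_M=M^{-s/(1+s)}(\log M)^\vartheta$.*

1. *Every design satisfies $\mathcal R_0\lesssim\psi_M$.*
2. *Every balanced design with independent points satisfies $\mathcal R_2\lesssim\psi_M$.*
3. *For each $M$, some deterministic design satisfies $\mathcal R_\infty\lesssim\psi_M$.*
4. *Suppose that $s>1$, and let $\mathcal T_0\subset(0,1)^2$ be compact. Let $\mathcal D$ consist of the $M=n^2$ centres of the regular $n\times n$ partition of $\mathcal T$. For all $n$ outside a set of natural density zero, $\int_{\mathcal T_0}v_{\mathcal D}\le C_{\mathcal T_0}\psi_M$.*

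*Proof.* Throughout, $K=\lceil M^{1/(1+s)}\rceil$.

(1) Let $\Sigma$ be the covariance matrix of $(X(t_m))_m$, with eigenvalues $e_1\ge\dots\ge e_M$. Splitting (9) at $K$ writes $\Sigma$ as a sum of two nonnegative matrices, one of rank at most $2K$ and one of trace $O(M\psi_M)$. By Weyl's inequality,

$$
\frac1M\sum_k\min(e_k,\sigma^2)\lesssim\frac KM+\psi_M\lesssim\psi_M. \tag{11}
$$

The average of $v_{\mathcal D}(t_m)$ equals $M^{-1}\sum_k\sigma^2e_k/(\sigma^2+e_k)$, which is at most the left side of (11).

(2) Combine part 1 with (6).

(3) As in Kiefer and Wolfowitz (1960), we maximize a determinant. Choose $\mathcal D\in\mathcal T^M$ maximizing $\det(\Sigma+\sigma^2I)$. As a function of $t_m$, this determinant is proportional to $\sigma^2+v_{-m}(t_m)$, so $t_m$ maximizes $v_{-m}$. By (5),

$$
\sup_tv_{\mathcal D}(t)\le v_{-m}(t_m)\lesssim v_{\mathcal D}(t_m).
$$

Average over $m$ and use part 1.

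(4) We first show that aliasing affects little variance for most $n$. Since $s>1$, we can fix $\eta\in(0,1/4)$ with

$$
(2s+3)\eta<\frac{1+s}2-\frac{2s}{1+s}.
$$

Call an index $k\le K$ *bad* if, for some $l\le k$, one of $\xi_k\pm\xi_l$ lies within distance $n^\eta$ of $2\pi n\mathbb Z^2\setminus\{0\}$.

Draw $n$ uniformly among the integers in $[n_0,2n_0]$, and fix $k$, $l$ and the sign. The event above requires $n$ to divide a nonzero integer vector within distance $(2n_0)^\eta$ of $(\xi_k\pm\xi_l)/(2\pi)$. There are $O(n_0^{2\eta})$ such vectors. As $K\le2n_0$, their size is polynomial in $n_0$, so each has $O(n_0^\eta)$ divisors. Hence $k$ is bad with probability $O(kn_0^{3\eta-1})$.

Put $k_0=n_0^{1/2-2\eta}$. With probability $1-O(n_0^{-\eta})$, no index $k\le k_0$ is bad. The expected total weight of the other bad indices is at most

$$
Cn_0^{3\eta-1}\sum_{k>k_0}ka_k\lesssim n_0^{4\eta-1}k_0^{1-s}=n_0^{-(1+s)/2+(2s+2)\eta}.
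$$

By Markov's inequality, the bad indices have total weight $O(\psi_M)$, except for a proportion $O(n_0^{-\eta})$ of the values of $n$. Taking $n_0$ dyadic gives an exceptional set of density zero.

Fix a non-exceptional $n$. Write $X=f_g+X''$, where $f_g$ is the part of (9) over the good indices $k\le K$, and $g$ is the vector of its standard normal coefficients. Then $\dim g\le2K$ and $\operatorname{Var}X''(t)\lesssim\psi_M$.

Take a smooth function $0\le\chi\le1$ that equals $1$ on $\mathcal T_0$ and has compact support in $(0,1)^2$. Every frequency $\xi$ occurring in $f_g^2$ is at distance more than $n^\eta$ from $2\pi n\mathbb Z^2\setminus\{0\}$. Poisson summation and the rapid decay of $\hat\chi$ give

$$
\frac1M\sum_m\chi(t_m)e^{i\xi\cdot t_m}=\int\chi(t)e^{i\xi\cdot t}dt+O(M^{-1}).
$$

For any coefficient vector $h$, the coefficients of the exponentials in $f_h$ have absolute sum $O(|h|)$, because $\sum a_k<\infty$. Let $\Phi h=(f_h(t_m))_m$ and $A=\sigma^{-2}\Phi^\top\Phi$. Expanding $f_h^2$, we obtain

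$$
\int_{\mathcal T_0}f_h^2\le\frac{|\Phi h|^2+C|h|^2}M\lesssim\frac{h^\top(I+A)h}M. \tag{12}
$$

Set $\hat g=\sigma^{-2}(I+A)^{-1}\Phi^\top Y$. Then $\hat g-g=h_1+h_2$, where $h_1$ is centred with covariance $(I+A)^{-1}$, and $h_2=\sigma^{-2}(I+A)^{-1}\Phi^\top(X''(t_m))_m$. These vectors satisfy

$$
\mathbb E\,h_1^\top(I+A)h_1\le2K,\qquad h_2^\top(I+A)h_2\le\sigma^{-2}\sum_mX''(t_m)^2 .
$$

By (12), $\mathbb E\int_{\mathcal T_0}(f_{\hat g}-X)^2\lesssim K/M+\psi_M\lesssim\psi_M$. The posterior mean does at least as well. ∎

### 5.2. Learning the smoother from replicates

Suppose that $N$ independent noisy replicates $Y^{(1)},\dots,Y^{(N)}\in\mathbb R^M$ are observed on the same design as the new surface. Let $\widehat\Pi$ be the orthogonal projection on the eigenvectors of $\widehat\Gamma=N^{-1}\sum_jY^{(j)}Y^{(j)\top}$ with eigenvalue above $4\sigma^2$. It requires no parameter other than $\sigma$.

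**Proposition 5.2.** *If $X$ is $(s,\vartheta)$-sparse and $N\ge64M$, then for every design,*

$$
\frac1M\sum_m\mathbb E\big[\{(\widehat\Pi Y)_m-X(t_m)\}^2\big]\lesssim\psi_M .
$$

*Proof.* Fix the design and let $\Gamma=\Sigma+\sigma^2I$. The singular values of an $N\times M$ standard Gaussian matrix lie within $2\sqrt M$ of $\sqrt N$ with probability at least $1-2e^{-M/2}$ (Davidson and Szarek, 2001). Hence $\Gamma/2\preceq\widehat\Gamma\preceq2\Gamma$ with at least this probability.

On that event, $\operatorname{rank}\widehat\Pi\le\#\{k:e_k>\sigma^2\}$, and the compression of $\Sigma$ to $\ker\widehat\Pi$ has norm at most $8\sigma^2$. By interlacing, the $k$-th eigenvalue of this compression is at most $\min(e_k,8\sigma^2)$. Given the learning set, the risk is therefore

$$
\frac{\sigma^2\operatorname{rank}\widehat\Pi+\operatorname{tr}\{\Sigma(I-\widehat\Pi)\}}M\le\frac9M\sum_k\min(e_k,\sigma^2).
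$$

Outside that event it is at most $\sigma^2+\operatorname{Var}X(0)$. Apply (11). ∎

### 5.3. The fastest rates

We now return to the processes of Kassi and Wang.

**Corollary 5.3.** *Fix $0<H_1<H_2<1$, $\zeta>0$ and an orthonormal basis $(u_1,u_2)$. Let $\mathcal C$ be the class of mean square continuous Gaussian processes that satisfy (1) at every interior point, with constants $L_1,L_2>0$. Put*

$$
s=2H_1+\frac{H_1(1+4H_1)}\zeta .
$$

*Every $X\in\mathcal C$ satisfies the lower bounds of Theorem 3.1, and $\mathcal C$ contains an $(s,0)$-sparse process. In particular, for i.i.d. uniform or jittered designs, the fastest order of $\mathcal R_2$ and of $\mathcal R_0$ over $\mathcal C$ is exactly $M^{-s/(1+s)}$. The same holds for $\mathcal R_\infty$ minimized over all designs.*

*Proof.* For the lower bounds, apply Theorem 3.1 to Example 1, with $V=\mathbb Ru_1$.

Theorem 4.3 on the line provides independent processes $X_1,X_2$ with variograms $|x|^{2H_i}+O(|x|^{2H_i+\zeta})$. Then

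$$
X(t)=X_1(u_1\cdot t)+X_2(u_2\cdot t)
$$

belongs to $\mathcal C$. The exponent $2H+H(1+4H)/\zeta$ increases with $H$, so interleaving the two series shows that $X$ is $(s,0)$-sparse. Apply Proposition 5.1. ∎

Along any unit vector $u\ne\pm u_2$, this process has regularity $H_1$, with remainder exponent at least $\min\{\zeta,2(H_2-H_1)\}$. It therefore has a directional regularity in every direction, in the sense of Kassi and Wang.

When the whole leading variogram is prescribed, Theorems 3.1 and 4.3 and Proposition 5.1 give the following.

**Corollary 5.4.** *Fix $\zeta>0$ and a model variogram on $\mathbb R^2$ satisfying (H1). Take an i.i.d. uniform or jittered design. Every Gaussian process satisfying (H2) and (H3) has $\mathcal R_2\gtrsim M^{-s/(1+s)}$, with $s$ given by (2). Some stationary Gaussian process satisfying them has*

$$
\mathcal R_2\lesssim M^{-s/(1+s)}(\log M)^{H/\zeta}.
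$$

*In Example 2 the logarithm can be removed, and $s=2\omega+H_1(1+4\omega)/\zeta$.*

## 6. Conclusion and discussion

### 6.1. The role of the remainder

If $L$ is constant and the remainder vanishes identically, the window size $r$ in Section 3.1 can be held fixed. The lower bounds then hold with $s_0$ in place of $s$. In Example 2 this gives the rate of Kassi and Wang, so their guarantee cannot be improved uniformly over processes.

For finite $\zeta$, the expansion does not determine the rate. Applying our results with remainder exponents $\zeta'\ge\zeta$ shows that, in Examples 1 and 2, every exponent in $(s_0,s]$ is the exact exponent of some admissible process. As $\zeta\to0$, the best rate approaches $M^{-1}$.

### 6.2. Open questions

The logarithm in Theorem 4.3 appears when the spectral measure occupies a small fraction of the available cells, as in Example 3 with $0<D<1$. We do not know whether it is necessary.

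On a regular grid, our bound between the design points requires $s>1$ and excludes the boundary and some grid sizes. We have not determined the fastest rate for the integrated risk over the whole square along all regular grids.

Finally, the upper bounds away from the design points use the covariance of $X$. Proposition 5.2 removes this requirement only at the design points, where replicates on a common design identify the covariance.

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* **18**, 3–15.

Biermé, H., Meerschaert, M. M. and Scheffler, H.-P. (2007). Operator scaling stable random fields. *Stochastic Process. Appl.* **117**, 312–332.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

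Golovkine, S., Klutchnikoff, N. and Patilea, V. (2022). Learning the smoothness of noisy curves with application to online curve estimation. *Electron. J. Stat.* **16**, 1485–1560.

Kahane, J.-P. (1981). Hélices et quasi-hélices. In *Mathematical Analysis and Applications, Part B*, 417–433. Academic Press.

Kassi, O., Klutchnikoff, N. and Patilea, V. (2025). Learning the regularity of multivariate functional data. *Electron. J. Stat.* **19**, 4174–4229.

Kassi, O. and Wang, S. G. W. (2024). Structural adaptation and rate accelerated estimation in bivariate functional data. arXiv:2409.00817.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363–366.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44**, 1573–1582.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* **177**, 55–73.

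Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems* **11**.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* **3**, 147–162.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Lecture Notes in Math. 1733. Springer.

Ritter, K., Wasilkowski, G. W. and Woźniakowski, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks–Ylvisaker conditions. *Ann. Appl. Probab.* **5**, 518–540.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289**, 679–706.

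Talagrand, M. (1992). Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.* **28**, 355–363.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* **109**, 278–295.
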